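\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}

\begin{document}

\title{Exact Model Aggregation Without Channel Foresight in Energy and Latency Constrained Networks With Independent Link Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Decentralized Federated Learning (DFL), $N$ devices can average their models exactly with $2(N-1)$ transmissions over a spanning tree. When links fade during the aggregation, choosing a fast tree requires knowledge of future channel states. Without that knowledge, the same number of transmissions can take $\Omega(N)$ times longer. In this paper, we show that an arbitrarily small fraction of extra energy removes almost all of this penalty. We consider arbitrary outage probabilities, independent across links and blocks, and an equal energy cost for all transmissions. A coordinator knows these probabilities and the current link states, and its signalling is free. Let $L$ be the flooding time of the network, which no protocol can beat even with foresight. For every such network and every $\varepsilon\in(0,1]$, we prove that a causal protocol delivers the exact average to all devices with at most $(2+\varepsilon)(N-1)$ expected transmissions and, with probability at least $1-1/N$, within $L(2\log_2(NL))^{O(1/\varepsilon)}$ blocks. The main tool hides a route chosen with foresight among a few redundant copies, so that it can be reproduced causally by rejection sampling. We also prove that a slowdown of order $1/\varepsilon$ is unavoidable on some networks, and that a polynomial penalty can return when the energy cost depends on the link. These are results on fundamental limits: we do not claim that the protocol can be computed efficiently.
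\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) allows devices to train a common model while their data stay local \cite{fl}. In Decentralized Federated Learning (DFL), no server collects the models, and the devices form the average over device-to-device links \cite{lian}. This aggregation is repeated in every iteration. On a wireless device, it draws on the same battery and the same time budget as local training. It is therefore important to know how little energy and time an aggregation can take.

Yan and Li \cite{yan} studied DFL under both budgets and distinguished two communication conditions. If the channel is known and stays fixed during the aggregation, a cloud collects the link costs and selects a Minimum Spanning Tree (MST). The models are summed toward a root and the sum is sent back, using $2(N-1)$ transmissions. If the channel is unknown or varies during the aggregation, they use $N-1$ rounds on a ring when one is available, and inexact randomized gossip otherwise. Recent works on the rate of all-reduce \cite{zhou} and on the energy of aggregation in radio networks \cite{chang} also rely on trees in fixed networks, while \cite{zhang} reduces the energy of inexact mixing. This leaves open whether the energy of a tree remains attainable, at a small latency, when the channel varies.

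The existing methods for changing or random links give up energy, exactness or time. Gossip averaging \cite{kempe,boyd} and sketching \cite{mosk} are approximate and let every device transmit repeatedly. Network coding can deliver all $N$ inputs quickly \cite{haeupler}, but every device must then receive $N-1$ vectors. Nearly linear message counts are known on the complete graph when a device can call an address of its choice \cite{chen}, which a link in outage does not allow. In random temporal graphs, schedules with a nearly minimal number of links exist \cite{casteigts}, but they are selected with the whole future in view. The closest work is that of Bramas, Masuzawa and Tixeuil \cite{bramas}, in which each node may transmit only once. Under uniformly random pairwise contacts, aggregation then takes $\Theta(N\log N)$ contacts with foresight and $\Theta(N^2)$ without it. Limited replication is a known remedy for a single packet in a homogeneous network \cite{spray}. However, aggregation must move $N$ vectors, and a nearly minimal energy leaves far less than one redundant copy for each.

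This paper shows that so few copies are enough, for every topology and all outage probabilities. The setting is fixed-rate transmission over independently fading links. As in the MST scheme of \cite{yan}, a coordinator sees channel states and never sees a model. To our knowledge, no previous causal scheme for general networks in this setting combines $O(N)$ transmissions with a polylogarithmic slowdown. The contributions are the following.

\begin{itemize}
\item We prove that exact aggregation is possible with $(2+\varepsilon)(N-1)$ expected transmissions and, with high probability, a latency of $(2\log_2(NL))^{O(1/\varepsilon)}$ times the flooding time $L$. Even with foresight, $2(N-1)$ transmissions and $L$ blocks are necessary.

\item We give a general method for removing foresight from a route. It costs a fraction $O(\theta\log N)$ of the copies made by flooding and a slowdown of $O(\theta^{-2}\log^2N)$, for any $\theta\in(0,1]$.

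\item We prove two converses. On some networks, a relative excess energy $\varepsilon$ forces a slowdown of order $1/\varepsilon$. With link-dependent energy costs, there are networks on which every causal protocol loses a polynomial factor in energy or in latency.
\end{itemize}

Section II gives the model and the problem. Section III states the main results, and Section IV constructs the protocol. Section V compares it with benchmark schemes, and Section VI concludes. The main proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{DFL Over Fading Networks}
Let $\V$ be a set of $N\ge2$ devices. After local training, device $i$ holds a parameter vector $\tilde{\mathbf w}_i$. An aggregation is \emph{exact} if every device obtains $\sum_i\tilde{\mathbf w}_i$, and hence the average. As in \cite{yan}, a partial sum has the same size as one model. Our protocol only copies and adds vectors, so it works in any commutative group, including fixed-point arithmetic modulo a large integer.

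\subsection{Communication Model}
Time is divided into blocks of duration $T_b$. The gain $h_{ij}(t)=h_{ji}(t)$ is constant within block $t$. With transmit power $P_{\rm tx}$, bandwidth $W$ and noise density $N_0$, the link $\{i,j\}$ is \emph{up} in block $t$ if it can carry a model of $b$ bits:
\begin{equation}
T_bW\log_2\Big(1+\frac{P_{\rm tx}h_{ij}(t)}{WN_0}\Big)\ge b .
\end{equation}
An up link carries at most one vector in a block, and other links carry nothing. Different links do not interfere, and a device may use several at once. A received vector can be forwarded from the next block on. A \emph{transmission} is the passage of one vector over one link.

\subsection{Problem Formulation}
A protocol decides which transmissions take place and what they contain. Its schedule may depend on link states and random coins, but not on the model values. The protocol is \emph{causal} if its decisions in block $t$ use only the link states up to and including block $t$. It has \emph{foresight} if it may use all link states. Given a deadline $\delta_T$, we consider
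\begin{equation}\label{problem}
\begin{aligned}
\min\quad&\E[\text{total transmission energy}]\\
\text{s.t.}\quad&\Pr(\text{latency}\le\delta_T)\ge1-1/N
\end{aligned}
\end{equation}
over causal protocols that complete an exact aggregation almost surely.

\section{Energy and Latency Analysis of Exact Aggregation}

\subsection{Preliminaries}

\begin{assumption}\label{as1}
Link $\{i,j\}$ is up with an arbitrary probability $p_{ij}\in[0,1]$, independently across links and blocks. The links with $p_{ij}>0$ form a connected graph.
\end{assumption}

\begin{assumption}\label{as2}
Every transmission costs the same energy $P_{\rm tx}T_b$, which we take as the unit.
\end{assumption}

\begin{assumption}\label{as3}
A coordinator knows all $p_{ij}$, observes the link states at the start of each block, and schedules the transmissions. Its computation and signalling are not charged, and it carries no model data.
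\end{assumption}

Assumption \ref{as1} allows any path losses and any fading distributions. \emph{Flooding} from $v$ starts with the set $\{v\}$ and, in each block, adds every device joined to the set by an up link. The \emph{flooding time} $L$ is the least integer such that, for every $v$, flooding from $v$ covers $\V$ within $L$ blocks with probability at least $1/2$. The following bounds hold even with foresight. The first is the classical bound for one-way gossip \cite{harary}.

\begin{proposition}\label{base}
Every exact aggregation uses at least $2(N-1)$ transmissions. If it ends within $t$ blocks with probability at least $1/2$, then $t\ge L$.
\end{proposition}
\begin{proof}
Say that $u$ has \emph{influenced} $v$ if $u=v$ or a chain of transmissions in increasing blocks has led from $u$ to $v$. Exactness requires every device to influence every other, which gives $t\ge L$. List the transmissions in time order, breaking ties arbitrarily. Take the first one after which some device has been influenced by all. Each of the other $N-1$ devices has transmitted by then, and each of them must still receive.
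\end{proof}

\subsection{Achievable Energy and Latency}
Our main result approaches both bounds at once.

\begin{theorem}\label{main}
Let Assumptions \ref{as1}--\ref{as3} hold, let $\varepsilon\in(0,1]$, and put $\Lambda=\lceil10\log_2(NL)\rceil$. There is a causal protocol that completes an exact aggregation almost surely and satisfies
\begin{align}
\E[\text{number of transmissions}]&\le(2+\varepsilon)(N-1),\\
\Pr\big(\text{latency}\le(2\Lambda)^{100/\varepsilon}L\big)&\ge1-1/N .
\end{align}
\end{theorem}
\textit{Proof: See Appendix A.}\hfill$\square$

Thus, for $\delta_T\ge(2\Lambda)^{100/\varepsilon}L$, the value of \eqref{problem} is within a factor $1+\varepsilon/2$ of the energy of a static spanning tree. Taking $\varepsilon=(\log_2N)^{-1/2}$ gives the following.

\begin{corollary}
Under Assumptions \ref{as1}--\ref{as3}, on any family of networks with $L\le N^{O(1)}$, causal exact aggregation is possible with $(2+o(1))N$ expected transmissions and, with probability at least $1-1/N$, latency $LN^{o(1)}$.
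\end{corollary}

\begin{remark}
Since there is no consensus error, DFL with this aggregation produces the same iterates as server-based FL with the same local training. Any convergence guarantee for those iterates carries over unchanged.
\end{remark}

\subsection{Limits of Causal Aggregation}
Let $q\ge1$, and let $M$ be a positive multiple of $4$. The \emph{relay chain} has hubs $v_0,\dots,v_M$ and $q$ relays between each pair of consecutive hubs, so $N=M(q+1)+1$. Each relay has two links. Its \emph{strong} link goes to the hub with even index and is always up. Its \emph{weak} link goes to the hub with odd index and is up with probability $1/q$.

With foresight, an even hub sends its vector to a relay whose weak link is about to come up. A causal protocol must either wait or give copies to many relays.

\begin{theorem}\label{converse}
The relay chain has $L\le7M$, and the following hold.

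(a) Let $\varepsilon\ge0$. Suppose that, with probability at least $1/2$, a causal protocol completes an exact aggregation within $t$ blocks using at most $(2+\varepsilon)(N-1)$ transmissions. Then
\begin{equation}
t\ge\frac{L}{224\,(1/q+16\varepsilon)} .
\end{equation}

(b) Let $q=M$. In place of Assumption \ref{as2}, let a transmission cost $q$ on a strong link and $1$ on a weak link. With foresight, energy $4(N-1)$ and latency $O(\sqrt N\log N)$ suffice with probability at least $1/2$. If a causal protocol succeeds within $t$ blocks and energy $\alpha(N-1)$ with probability at least $1/2$, then $t\ge N/(128\alpha)$.
\end{theorem}
\textit{Proof: See Appendix B.}\hfill$\square$

With $M=4$ and $\varepsilon=0$, part (a) gives a slowdown of $\Omega(N)$, so some excess energy is necessary in Theorem \ref{main}. In part (b), the product of the energy and latency ratios is $\Omega(\sqrt N/\log N)$, so Assumption \ref{as2} cannot be dropped.

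\section{Algorithm Design for Causal Aggregation}
Once one device has the sum, flooding distributes it with $N-1$ transmissions, one to each other device. The difficulty lies in collecting the sum. We divide this task into two sub-problems: delivering one vector with few redundant copies, and merging the deliveries so that a device transmits about once on average.

\subsection{Problem Reformulation}
Throughout this section, we use the parameters
\begin{equation}\label{par}
\begin{gathered}
K=(2\Lambda)^{10/\varepsilon},\quad C=\lceil32K\rceil,\quad \theta=K^{-3},\\
D=LC\lceil\ln(4N^2L)\rceil,\quad \lambda=\lceil\log_3(2N)\rceil,\\
A=648\lambda^2D/\theta^2,\quad n=\lfloor\log_2(8A)\rfloor+1,\quad r=\lfloor\sqrt K\rfloor .
\end{gathered}
\end{equation}
Several vectors will share the links. We therefore plan for each of them on a \emph{thinned channel}. This is a sequence of directed graphs $H_1,H_2,\dots$ in which arc $(i,j)$ is present with probability $p_{ij}/C$, independently across arcs and steps.

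Let $X\subseteq\V$ and $v\notin X$. A \emph{delivery policy} from $v$ to $X$ chooses nonempty sets $B_0=\{v\},B_1,\dots$ of devices that hold a copy of the vector. The set $B_t$ depends on $H_1,\dots,H_t$ and private coins. Every member of $B_t\setminus B_{t-1}$ must have an arc of $H_t$ from $B_{t-1}$, and costs one transmission. Copies may be erased freely. The policy ends with a single holder, which belongs to $X$.

A step is \emph{plain} if $|B_{t-1}|=|B_t|=1$. The \emph{overhead} is the number of transmissions in steps that are not plain. The first sub-problem is to make the overhead small. The second is to limit the plain transmissions.

\subsection{Proposed Solution for One Vector}
The \emph{$s$-flood} from $v$ is flooding along the arcs of the thinned channel, halted when it contains $s$ devices. Devices reached in the same step are admitted in order of index. The next theorem is the core of the construction.

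\begin{theorem}\label{prune}
Let $s\le N$. Suppose that the $s$-flood from $v\notin X$ meets $X$ within $D$ steps with probability at least $1/8$. Then, for any $\theta\in(0,1]$, there is a delivery policy from $v$ to $X$ with expected duration at most $648\lambda^2D/\theta^2$ and expected overhead at most $72\theta\lambda s$.
\end{theorem}
\textit{Proof: See Appendix C.}\hfill$\square$

The proof first chooses the route with foresight. It then widens the route to a window in the Euler tour of the flooding tree. Given the past, only $O(\lambda^2/\theta^2)$ windows are possible. The window thus reveals little about the next step, and a causal policy can afford to wait for a step that agrees with it. The tour is organized as in weight-balanced B-trees \cite{arge}, and the waiting rule is rejection sampling, as used for channel simulation in \cite{harsha}.

Suitable target sets come from random sampling, in the manner of \cite{thorup}.

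\begin{lemma}\label{target}
For $2\le m\le N$, there are a nonempty set $X$ with $|X|\le\lceil m/4\rceil$ and an integer $s\le\min\{N,5(N/m)\ln(16N)\}$ such that the hypothesis of Theorem \ref{prune} holds for every $v\notin X$.
\end{lemma}
\textit{Proof: See Appendix D.}\hfill$\square$

\subsection{Proposed Solution for Merging}
Vectors that pass through one device can leave it together only if they arrive before a common departure time. The next lemma provides such times. It breaks a delivery into \emph{excursions}. An excursion is a causal procedure that starts with a single copy at one device, and either fails or ends with a single copy at another device. In the second case, we say that the vector \emph{arrives} there.

\begin{lemma}\label{exc}
Suppose that every $u\notin X$ has a delivery policy to $X$ with expected duration at most $A$ and expected overhead at most $U$, where $U>0$. Then there are integer times $S(u)\in[0,8rnA]$ for $u\in\V$, and an excursion for each $u\notin X$, with these properties.

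(a) Launched at time $S(u)$, the excursion of $u$ ends by time $8rnA$. It fails with probability at most $2^{-r}$. Otherwise, it arrives at some $u'$ by time $S(u')$.

(b) An excursion makes at most one transmission besides its overhead.

(c) If a vector follows successive excursions until it arrives in $X$ or one fails, no device launches it twice, and the expected total overhead is at most $8nU$.
\end{lemma}
\textit{Proof: See Appendix E.}\hfill$\square$

\textit{1) Stages.} The following plan is made offline from the $p_{ij}$. Put $Y_0=\V$. While $m_j=|Y_j|\ge2$, take $X_j$ and $s_j$ from Lemma \ref{target} with $m=m_j$. Theorem \ref{prune} and Lemma \ref{exc}, with $U_j=72\theta\lambda s_j$, give the times $S_j(u)$ and the excursions of stage $j$. The stage lasts $\lfloor8rnA\rfloor$ steps.

To measure the traffic in stage $j$, imagine one \emph{probe} at each device of $Y_j$, each with its own thinned channel. A probe that starts or arrives in $X_j$ terminates. At any other device $u$, it waits until $S_j(u)$ and launches the excursion of $u$. It is lost if an excursion fails. A probe is \emph{live} until it terminates or is lost.

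Next, go through the times $t=0,1,\dots$ in order. At time $t$, after arrivals and before launches, check whether some device $z$ holds copies of at least $4$ live probes in expectation. If so, declare a \emph{stop} at $(t,z)$: every live probe with a copy at $z$ terminates there. Repeat until no such device is left. This produces a deterministic ordered list of stops. Each stop terminates at least $4$ probes in expectation, so there are at most $m_j/4$ stops.

Let $Y_{j+1}$ consist of $X_j$ and the devices with a stop. Then
\begin{equation}
1\le m_{j+1}\le\lceil m_j/4\rceil+\lfloor m_j/4\rfloor\le2m_j/3 .
\end{equation}
After $J\le\log_{3/2}N$ stages, $Y_J$ is a single device, called the \emph{root}.

\textit{2) Ranks.} Following the probes directly could make a device transmit in every stage. Instead, a device keeps what it has received until the last stage in which it is heavily used. Let $x_j(u)$ be the expected number of stage-$j$ probes launched from $u$. Given thresholds $\delta_0,\dots,\delta_{J-1}\in(0,1]$, the root has rank $J$, and every other device has
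\begin{equation}\label{rank}
\operatorname{rank}(u)=\max\{j<J:\ x_j(u)\ge\delta_j\}.
\end{equation}

Every device keeps an accumulator, initially equal to its own model. At time $S_j(u)$ of stage $j$, each device $u$ of rank $j$ sends off its accumulator as a \emph{parcel}. The parcel moves like a probe just launched from $u$, except that it also terminates on arrival at a device of rank at least $j$. The device at which a parcel terminates adds it to its accumulator, and all other copies are erased.

\begin{lemma}\label{merge}
All ranks are well defined. If no excursion fails, the root holds the exact sum after stage $J-1$. Moreover, there are thresholds in $[1/K,1]$ for which the following hold whenever each parcel sees a thinned channel.

(a) The expected total number of excursions is at most $N-1+2\varepsilon N/9$.

(b) The expected overhead of stage $j$ is at most $8nKm_jU_j$.

(c) At any time, after stops and launches, any device holds copies of at most $4K$ live parcels in expectation.
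\end{lemma}
\textit{Proof: See Appendix F.}\hfill$\square$

\subsection{Algorithm Design}
It remains to obtain the thinned channels from the real one. One step takes one block. A parcel \emph{requests} a link if exactly one end of the link holds a copy of it. A device is \emph{overloaded} if, after stops and launches, it holds copies of more than $C/2$ live parcels. Without overload, a link has at most $C$ requests.

If a link is up, the coordinator grants it to at most one requesting parcel, choosing each with probability exactly $1/C$. This is done independently for different links. A requesting parcel sees the arc from its holder to the other end if and only if it receives the grant. The coordinator draws all other arcs of that parcel privately, with probabilities $p_{ij}/C$. Those arcs never require a transmission, since they leave a device without a copy or enter a device that has one. Hence each parcel sees exactly a thinned channel, and each link carries at most one vector per block.

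For the analysis, we let the parcels continue after the first overload with all arcs drawn privately.

\begin{lemma}\label{load}
With the thresholds of Lemma \ref{merge}, a given device is overloaded at a given time of a given stage with probability at most $e^{-K}$.
\end{lemma}
\textit{Proof: See Appendix G.}\hfill$\square$

Algorithm 1 summarizes the protocol.

\begin{algorithm}[!t]
\caption{Causal exact aggregation}
\begin{algorithmic}[1]
\STATE From the $p_{ij}$ and $\varepsilon$, fix the stages, excursions, stops and ranks.
\REPEAT
\STATE Reset every accumulator to the local model.
\FOR{$j=0,\dots,J-1$}
\STATE Each device $u$ of rank $j$ launches its parcel at time $S_j(u)$.
\STATE In each block, grant the up links and advance the parcels. After an overload, stay silent for the rest of the attempt.
\ENDFOR
\UNTIL{the attempt had no overload and no failed excursion}
\STATE Flood the sum from the root, with one transmission to each other device.
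\end{algorithmic}
\end{algorithm}

\section{Comparison With Benchmark Schemes}
The constants in Theorem \ref{main} are large, so we compare growth rates analytically. Table I concerns the relay chain with $M=4$, for which $L\le28$ and $q=\Theta(N)$.

\begin{itemize}
\item \textbf{Fixed spanning tree:} Every spanning tree contains a weak link. That link comes up within $t$ blocks with probability at most $t/q$, so the latency is $\Omega(N)$.
\item \textbf{Adaptive tree:} By Theorem \ref{converse}(a), the latency remains $\Omega(N)$ for every causal protocol with $2(N-1)$ transmissions.
\item \textbf{Exchange of all models:} A device that recovers all models must receive $N-1$ vectors, with or without coding.
\item \textbf{Pairwise gossip averaging:} Each device holds a convex combination of the inputs. An exchange costs two transmissions and raises the sum of the entropies of the weight vectors by at most two bits. Making all weights at most $2/N$ thus takes at least $N\log_2(N/2)$ transmissions.
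\end{itemize}

\begin{table}[!t]
\caption{Causal schemes on the relay chain with $M=4$ and fixed $\varepsilon$}
\centering
\begin{tabular}{l|c|c}
\hline
Scheme & Transmissions & Latency\\
\hline
Fixed or adaptive tree & $2(N-1)$ & $\Omega(N)$\\
Exchange of all models & $\ge N(N-1)$ & not evaluated\\
Pairwise gossip & $\ge N\log_2(N/2)$ & not evaluated\\
Algorithm 1 & mean $\le(2+\varepsilon)(N-1)$ & $(\log N)^{O(1/\varepsilon)}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have shown that, with independent link outages, equal transmission costs and a coordinator that sees the current link states, channel foresight is worth little for exact aggregation. A causal protocol comes within any fixed fraction of the minimum energy and within a factor polylogarithmic in $NL$ of the minimum latency. Some excess energy is necessary for this, and the conclusion can fail with link-dependent costs.

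The result concerns total energy and does not bound the share of an individual device. The exponent $100/\varepsilon$ has not been optimized, and we have given neither an efficient planning algorithm nor a version without a coordinator. Whether a slowdown polynomial in $\log(NL)$ and $1/\varepsilon$ suffices also remains open.

\appendices

\section{Proof of Theorem \ref{main}}
The quantities $J$, $\lambda$, $\ln(16N)$ and $\lceil\ln(4N^2L)\rceil$ are at most $\Lambda$. Also $\Lambda\ge10$, $\sqrt K\ge32\Lambda^5$ and $K\ge10/\varepsilon$. From \eqref{par},
\begin{equation}
\begin{gathered}
D\le33K\Lambda L,\qquad A\le K^8L,\\
n\le4+8\log_2K+\Lambda\le\sqrt K .
\end{gathered}
\end{equation}
The number of time points in one attempt is thus at most $J(8rnA+1)\le9\Lambda K^9L\le K^{10}L/2$.

By Lemma \ref{merge}(b) and Lemma \ref{target}, the expected overhead of an attempt is at most
\begin{equation}
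\sum_{j<J}8nKm_j\cdot72\theta\lambda s_j\le2880\Lambda^3nK^{-2}N\le N/K .
\end{equation}
By Lemmas \ref{exc}(b) and \ref{merge}(a), its expected number of transmissions is at most
\begin{equation}
E_1=N-1+2\varepsilon N/9+N/K\le2N .
\end{equation}

By Lemmas \ref{exc}(a), \ref{merge}(a) and \ref{load}, an attempt is unsuccessful with probability
\begin{equation}
f\le2N2^{-r}+NK^{10}Le^{-K}\le\frac1{2NK}.
\end{equation}
Here we used $r\ge\log_2(8N^2K)$ and $K\ge\ln(4N^2L)+11\ln K$. The attempts are independent and identically distributed. One of them succeeds almost surely, and the root then holds the exact sum. Together, they use at most $E_1/(1-f)\le E_1+2/K$ expected transmissions. Adding the final flood gives at most
\begin{equation}
2(N-1)+\frac{2\varepsilon N}9+\frac{2N}K\le2(N-1)+\frac{\varepsilon N}2,
\end{equation}
which is at most $(2+\varepsilon)(N-1)$.

The final flood lasts more than $\lceil\log_2(2N)\rceil L\le K^{10}L/2$ blocks with probability at most $1/(2N)$. Hence the latency is at most $K^{10}L=(2\Lambda)^{100/\varepsilon}L$ with probability at least $1-1/N$.\hfill$\square$

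\section{Proof of Theorem \ref{converse}}
Between two consecutive hubs, some weak link is up in a given block with probability at least $1-1/e$. Flooding therefore passes from a hub to an adjacent hub in at most $3$ expected blocks. At most one block is needed to reach the first hub, and one more to reach the last relays. Markov's inequality gives $L\le6M+4\le7M$.

For even $i<M$, the block in which $v_0$ first influences $v_{i+1}$ is called a \emph{crossing}. Its \emph{width} $n_i\ge1$ is the number of relays between $v_i$ and $v_{i+1}$ that $v_0$ has influenced before that block. Each of these relays has received a transmission from $v_i$.

In any block, at most one crossing is possible, and it needs the weak link of an influenced relay to be up. For a causal protocol, those relays are determined by the past. So the expected number of crossings of width at most $\nu$ in $t$ blocks is at most $t\nu/q$. The same holds for the crossings defined from $v_M$ in the opposite direction.

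(a) Consider a successful run, and let $z$ be the first device influenced by all, as in Proposition \ref{base}. Suppose that $z$ is $v_{M/2}$ or lies beyond it as seen from $v_0$. Otherwise, use $v_M$ in place of $v_0$.

The $M/4$ crossings with $i<M/2$ occur before $z$ is complete, and each of their hubs $v_i$ has transmitted at least $n_i$ times. The count in Proposition \ref{base} then gives $\sum_i(n_i-1)\le\varepsilon(N-1)\le2\varepsilon qM$. Thus at least $M/8$ of these crossings have width at most $\nu=1+16\varepsilon q$. Markov's inequality, applied to both directions together, yields
\begin{equation}
\frac12\le\frac{2t\nu/q}{M/8}.
\end{equation}
Hence $t\ge qM/(32\nu)$, and $L\le7M$ gives the claim.

(b) With foresight, proceed in three phases. First, every relay sends its model to its odd hub. Second, the running sum travels from $v_0$ to $v_M$ and the total travels back, each time through the one relay that gives the earliest passage. Third, the odd hubs send the total to their relays.

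The energy is $2qM+2M(q+1)\le4(N-1)$. The first and third phases each exceed $\lceil q\ln(8N)\rceil$ blocks with probability at most $1/8$. The second exceeds $24M$ blocks with probability at most $1/4$.

A successful causal run uses at most $\alpha(N-1)/q\le2\alpha M$ strong transmissions. So at least $M/4$ of the $M/2$ crossings from $v_0$ have width at most $8\alpha$. Markov's inequality gives $1/2\le32\alpha t/(qM)$. Since $N\le2M^2$, we obtain $t\ge N/(128\alpha)$.\hfill$\square$

\section{Proof of Theorem \ref{prune}}
Let $\PP$ be the law of $(H_1,\dots,H_D)$. Let $\QQ$ be this law conditioned on the $s$-flood meeting $X$, so that $\QQ\le8\PP$. Write $H_{\le t}=(H_1,\dots,H_t)$. Steps 1--5 work under $\QQ$ and use foresight. Step 6 removes it.

\textit{Step 1: The tour.} A device that joins the $s$-flood in step $t$ takes as parent its least in-neighbor in $H_t$ among the devices present at time $t-1$. We encode the growing tree by words $\omega_0,\dots,\omega_D$ over $\V$. Start with $\omega_0=v$. When $y$ joins with parent $z$, replace the last occurrence of $z$ by $zyz$. Every word has fewer than $2s$ letters.

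Each position of $\omega_{t+1}$ has an \emph{origin} in $\omega_t$, namely the position from which it was copied or expanded. The origin map is nondecreasing and onto. A position carries either the letter of its origin or a new child of that letter.

\textit{Step 2: Cells.} We maintain nested partitions of the positions into intervals, called \emph{cells}, at levels $0,\dots,\lambda$. The cells of level $0$ are the single positions. At time $0$, each level has one cell.

When the word grows, each cell of positive level is replaced by its preimage under the origin map and keeps its identity. Then, for $\ell=1,\dots,\lambda$ in order, every level-$\ell$ cell with more than $3^\ell$ positions is cut into new cells with sizes in $[3^{\ell-1},3^\ell]$. To make the cut, group its level-$(\ell-1)$ cells from left to right, close a group when its size reaches $3^{\ell-1}$, and join any remainder to the last group.

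The cells at time $t$ are determined by $H_{\le t}$. The top cell is never cut, since $3^\lambda\ge2s$. A level-$\ell$ cell is either the whole word or has at least $3^{\ell-1}$ positions. Hence every cell contains at most $9$ cells of the level below. Each cut creates at least two cells, so the number of level-$\ell$ cells ever created by cuts is at most twice their final number. For $\ell\ge1$, it is therefore at most
\begin{equation}\label{cells}
2\cdot2s/3^{\ell-1}=12s/3^\ell .
\end{equation}

\textit{Step 3: Windows.} We define an interval $I_t=[a_t,b_t]$ of positions of $\omega_t$, backward in time. Let $a_D=b_D$ be the first position of $\omega_D$ with a letter in $X$. For $t<D$, let $a_t^-$ and $b_t^-$ be the origins of $a_{t+1}$ and $b_{t+1}$. Call a cell $c$ \emph{light at time $t$} if
\begin{equation}\label{light}
\QQ(a_t^-\in c\mid H_{\le t})<\theta,
\end{equation}
and \emph{heavy} otherwise. Let $a_t$ be the left end of the highest light cell containing $a_t^-$. If there is no such cell, let $a_t=a_t^-$. Define $b_t$ symmetrically, using right ends and the conditional law of $b_t^-$.

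A cell equal to the whole word is heavy, and so is any cell containing a heavy cell. Therefore $a_t$ is always the left end of a cell lying directly below a heavy cell. There are at most $\lambda/\theta$ heavy cells of positive level. Consequently,
\begin{equation}\label{few}
\text{given }H_{\le t},\ I_t\text{ takes at most }(9\lambda/\theta)^2\text{ values.}
\end{equation}

\textit{Step 4: Total widening.} Scan the times downward, and say that a \emph{move} occurs at $t$ if $a_t<a_t^-$. If the cell used has level $\ell$, then $\ell\ge1$ and the move has length less than $3^\ell$. Call a move \emph{closing} unless the next move in the scan exists and has a higher level. The moves split into runs of strictly increasing level, each ending with a closing move. Thus
\begin{equation}\label{runs}
\sum_t(a_t^--a_t)\le\frac32\sum_{\text{closing moves}}3^{\text{level}} .
\end{equation}

Consider a closing move at time $t$ that uses a cell $c$ of level $\ell$. Let $\sigma(c)\le t$ be the earliest time at which $c$ exists and is light. We claim that there is no move at times in $[\sigma(c),t)$, and that $a_{\sigma(c)}^-\in c$.

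This is clear if $\sigma(c)=t$. Otherwise, note that $a_t$ is the left end of $c$. While $c$ exists, the origin of its left end is again its left end. By nesting, this position is also the left end of every cell of level at most $\ell$ that contains it. So if the next move occurred in $[\sigma(c),t)$, its level would exceed $\ell$. This is excluded for a closing move, which proves the claim.

In particular, distinct closing moves use distinct cells. The sum on the right of \eqref{runs} is therefore at most
\begin{equation}
\sum_t\ \sum_{c:\,\sigma(c)=t}3^{\operatorname{level}(c)}\,\mathbf 1\{a_t^-\in c\},
\end{equation}
where $c$ ranges over cells of positive level. The cells with $\sigma(c)=t$ are determined by $H_{\le t}$, so \eqref{light} bounds the conditional expectation of each indicator by $\theta$. A light cell is not the whole word and hence was created by a cut. By \eqref{cells}, the expectation of the double sum is at most $12\theta\lambda s$.

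The same argument applies to the right ends. Writing $\rho_t=(a_t^--a_t)+(b_t-b_t^-)$, we obtain
\begin{equation}\label{widen}
\E_{\QQ}\sum_{t<D}\rho_t\le36\theta\lambda s .
\end{equation}

\textit{Step 5: Overhead.} Let $B_t$ be the set of letters in $I_t$. Then $B_0=\{v\}$, and $B_D$ is a single device of $X$. All positions of $I_{t+1}$ have origins in $I_t$. So every device in $B_{t+1}\setminus B_t$ is a new child of a member of $B_t$, and the step is feasible in $H_{t+1}$.

Let $e_t=(b_{t+1}-a_{t+1})-(b_t^--a_t^-)$. This is the number of adjacent pairs of positions in $I_{t+1}$ with equal origins. Since $I_0$ and $I_D$ are single positions, telescoping gives $\sum_te_t=\sum_t\rho_t$.

A new child occurs once in $\omega_{t+1}$, and both neighboring positions carry its parent and have the same origin as it does. If $|I_{t+1}|>1$, each new child in $I_{t+1}$ therefore accounts for its own pair, and the step has at most $e_t$ transmissions. If $|I_{t+1}|=1$, the step has at most one transmission, and it is plain unless $\rho_t\ge1$. The overhead is thus at most $2\sum_t\rho_t$. By \eqref{widen}, its expectation is at most $72\theta\lambda s$.

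\textit{Step 6: Removing foresight.} The policy keeps a virtual time $t$, a virtual history $h$ of $t$ graphs, and a window $I$. The devices whose letters lie in $I$ hold the copies. Write
\begin{align*}
\QQ(h,I)&=\QQ(H_{\le t}=h,\ I_t=I),\\
\QQ(h,H,I)&=\QQ(H_{\le t}=h,\ H_{t+1}=H,\ I_t=I).
\end{align*}
On observing a graph $H$ in a real step, the policy accepts it with probability
\begin{equation}
\frac{\QQ(h,H,I)}{8\,\PP(h)\,\PP(H)}\le1 .
\end{equation}
If it rejects, nothing is sent or erased. If it accepts, it draws $I_{t+1}$ from its conditional law under $\QQ$ given $(h,H,I)$. It then makes the required transmissions over $H$, erases the copies outside the new window, and appends $H$ to $h$. It ends at virtual time $D$.

The accepted graph has law $\QQ(\cdot\mid h,I)$. By induction, the triple $(H_{\le t+1},I_t,I_{t+1})$ produced by the policy has the same law as under $\QQ$. The overhead of a virtual step is a function of this triple, so the bound of Step 5 holds for the policy.

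In state $(h,I)$, the expected wait for an acceptance is $8\PP(h)/\QQ(h,I)$. By \eqref{few}, the expected real duration of a virtual step is
\begin{equation}
\sum_{(h,I):\,\QQ(h,I)>0}8\,\PP(h)\le8(9\lambda/\theta)^2 .
\end{equation}
Summing over the $D$ virtual steps gives the stated duration.\hfill$\square$

\section{Proof of Lemma \ref{target}}
In each block, flooding only examines links from the informed set to its complement. Its law is therefore unchanged if the two directions of every link are made independent.

Put $k=\lceil\ln(4N^2L)\rceil$. The union of $Ck$ thinned graphs contains arc $(i,j)$ with probability at least $1-e^{-kp_{ij}}\ge p_{ij}-e^{-k}$, by concavity. We can thus couple $L$ consecutive unions with $L$ directed blocks so that every union contains its block, except with probability at most $N^2Le^{-k}\le1/4$. Hence, from any $v$, flooding on the thinned channel covers $\V$ within $D$ steps with probability at least $1/4$. Call this event $F_v$.

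Let $s=\min\{N,\lceil(4N/m)\ln(16N)\rceil\}$, and form $X$ from $\lceil m/4\rceil$ independent uniform samples of $\V$. On $F_v$, the $s$-flood has $s$ devices by step $D$, and $X$ misses them with probability at most $(1-s/N)^{m/4}\le1/(16N)$. So some fixed $X$ satisfies
\begin{equation}
\sum_v\Pr(F_v\text{ and the $s$-flood from $v$ misses }X)\le1/16 .
\end{equation}
For this $X$, every $v$ succeeds with probability at least $1/4-1/16\ge1/8$.\hfill$\square$

\section{Proof of Lemma \ref{exc}}
Define the \emph{cost} of a run as its duration plus $A/U$ times its overhead. Let $g(u)$ be the infimum of the expected cost over delivery policies from $u$ to $X$, with $g=0$ on $X$. Then $0\le g\le2A$.

Fix $u\notin X$ and a policy with expected cost at most $g(u)+1/4$. A \emph{trial} runs this policy until the first time $t\ge1$ at which $B_t$ is a single device $u'$. Let $c\ge1$ be the expected cost of a trial. Given the history of the trial, either $u'\in X$ or the remainder is a delivery policy from $u'$. Hence $c+\E g(u')\le g(u)+1/4$. The gain $Z=\max\{g(u)-g(u'),0\}$ therefore satisfies $\E Z\ge c-1/4$.

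Let $\Delta$ range over the $n$ numbers $1/4,1/2,1,2,\dots$ that are at most $2A$. Since $Z\le1/4+\sum_\Delta\Delta\mathbf 1\{Z\ge\Delta\}$, one of them, denoted $\Delta(u)$, satisfies
\begin{equation}
\Delta(u)\Pr(Z\ge\Delta(u))\ge\frac{c-1/2}{n}\ge\frac c{2n}.
\end{equation}
In particular, $\Delta(u)\le g(u)$.

Repeat independent trials until $Z\ge\Delta(u)$, with $u$ keeping a spare copy for the restarts. The spare copy is ignored when classifying steps as plain. By Wald's identity, the expected total cost is at most $2n\Delta(u)$. Cut this procedure off after $\lfloor4n\Delta(u)\rfloor$ steps. By Markov's inequality, it then succeeds with probability at least $1/2$.

The excursion of $u$ runs the truncated procedure until it succeeds, at most $r$ times. It fails with probability at most $2^{-r}$ and lasts at most $\lfloor4rn\Delta(u)\rfloor$ steps. It uses at most two runs in expectation, so its expected overhead is at most $4n\Delta(u)U/A$.

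Set $S(u)=\lfloor4rn(2A-g(u))\rfloor$. An arrival at $u'$ has $g(u')\le g(u)-\Delta(u)$, so $S(u)+\lfloor4rn\Delta(u)\rfloor\le S(u')$. Together with $\Delta(u)\le g(u)$, this proves (a).

A trial is either one plain step or contains no plain step. In the first case, the coordinator knows the outcome before transmitting, and it omits the transmission if the trial is unsuccessful. This proves (b).

Along successive excursions, $g$ strictly decreases, and the values $\Delta(u)$ of the launching devices sum to at most $2A$. The expected total overhead is thus at most $8nU$, which proves (c).\hfill$\square$

\section{Proof of Lemma \ref{merge}}
\textit{Correctness.} We first show that every $u\in Y_j$ has rank at least $j$. Let $i\ge j$ be the largest index with $u\in Y_i$. If $i=J$, then $u$ is the root. Otherwise $u\notin Y_{i+1}$, so $u$ is not in $X_i$ and has no stop in stage $i$. Its own probe is then launched surely, and $x_i(u)\ge1\ge\delta_i$. Since $Y_0=\V$, all ranks are defined.

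A stage-$j$ parcel that terminates in $X_j$ or at a stop is in $Y_{j+1}$, hence at a device of higher rank. Any other parcel that is not lost terminates on arrival at a device of rank at least $j$. If that rank equals $j$, Lemma \ref{exc}(a) shows that it arrives in time for the launch. Thus every parcel is added exactly once to an accumulator that has not yet been sent off. In the end, only the accumulator of the root remains, and it contains the sum.

\textit{Comparison with probes.} Consider the trajectory of a stage-$j$ probe. Every launch from a device $u$ of rank $j$ begins a piece, which ends when the probe terminates, is lost, or next arrives at a device of rank at least $j$. These pieces do not overlap. Launch times and stops are deterministic, and each excursion uses fresh randomness. So, given a launch from $u$, the piece has the law of the parcel of $u$.

The expected number of pieces starting at $u$ is $x_j(u)\ge\delta_j$. For any nonnegative count $\psi$ that adds up along trajectories, it follows that
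\begin{equation}\label{dom}
\sum_{\operatorname{rank}(u)=j}\E\,\psi(\text{parcel }u)\le\frac1{\delta_j}\sum_{v\in Y_j}\E\,\psi(\text{probe }v).
\end{equation}
Suppose that $\delta_j\ge1/K$. Counting overhead in \eqref{dom} and using Lemma \ref{exc}(c) gives (b). Counting a live copy at a fixed device and time, and using the definition of stops, gives (c).

\textit{Choice of thresholds.} Exactly $N-1$ excursions start a parcel. Every other excursion in stage $j$ is launched from a device of rank below $j$. By \eqref{rank} and \eqref{dom}, the expected number of these is at most
\begin{equation}
R=\sum_{u\in\V}\sum_{j<J}\frac{x_j(u)}{\delta_j}\prod_{i=j}^{J-1}\mathbf 1\{x_i(u)<\delta_i\}.
\end{equation}

The numbers $x_j(u)$ do not depend on the thresholds. Put $\gamma=\varepsilon/10$, and draw the thresholds independently with $\Pr(\delta_j\le x)=x^\gamma$ on $[0,1]$. For $0<x\le1$,
\begin{equation}
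\E\Big[\frac x{\delta_j}\mathbf 1\{x<\delta_j\}\Big]=\int_x^1\gamma x\,\delta^{\gamma-2}\,d\delta\le\frac{\gamma}{1-\gamma}\,x^\gamma .
\end{equation}
The left side is zero for $x=0$ and for $x>1$. With $\beta_j(u)=\min\{1,x_j(u)\}^\gamma$, we obtain
\begin{equation}
\E R\le\frac{\gamma}{1-\gamma}\sum_{u}\sum_{j}\beta_j(u)\prod_{i>j}\big(1-\beta_i(u)\big)\le\frac{\varepsilon N}{9},
\end{equation}
because each inner sum telescopes to at most $1$.

All thresholds are at least $1/K$ with probability at least $1-JK^{-\gamma}=1-J/(2\Lambda)\ge1/2$. Hence some choice of thresholds in $[1/K,1]$ has $R\le2\varepsilon N/9$. This proves (a).\hfill$\square$

\section{Proof of Lemma \ref{load}}
Fix a stage, a time and a device $z$. The trajectory of a parcel is a function of its own arcs and coins, but different parcels are dependent through the grants. In each step, reveal the outcomes of the requested links one at a time. Then reveal the private arcs and coins, one parcel at a time.

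Let $q_e$ be the probability that parcel $e$ is live with a copy at $z$ at the fixed time, given its own variables revealed so far. Each of these variables has its prescribed law conditionally on everything revealed earlier. So $q_e$ is a martingale. Put
\begin{equation}
\varphi(y)=2y-y^2,\qquad\Phi=\sum_e\varphi(q_e).
\end{equation}
We show that $\exp(\Phi/8)$ is a supermartingale.

A private variable changes only one $q_e$. Since $\exp(\varphi/8)$ is concave on $[0,1]$, Jensen's inequality covers this case.

For a requested link $\{i,j\}$, let $\xi_e$ indicate that parcel $e$ receives the grant. These indicators are mutually exclusive, and each has mean $\pi=p_{ij}/C\le1/2$. Let $d_e$ and $d_e'$ be the differences in $q_e$ and in $\varphi(q_e)$, respectively, between the outcomes $\xi_e=1$ and $\xi_e=0$. Then $|d_e'|\le\min\{1,2|d_e|\}$, and the increment of $\Phi$ equals
\begin{equation}\label{inc}
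\sum_e(\xi_e-\pi)d_e'-\pi(1-\pi)\sum_ed_e^2 .
\end{equation}
Mutual exclusion and the inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ give
\begin{equation}
\begin{aligned}
&\E\exp\Big(\frac18\sum_e(\xi_e-\pi)d_e'\Big)\\
&\quad=\exp\Big(-\frac\pi8\sum_ed_e'\Big)\Big(1+\pi\sum_e\big(\exp(d_e'/8)-1\big)\Big)\\
&\quad\le\exp\Big(\frac\pi{16}\sum_ed_e^2\Big).
\end{aligned}
\end{equation}
The last term of \eqref{inc} cancels this factor, because $(1-\pi)/8\ge1/16$.

Initially $\Phi\le8K$, by Lemma \ref{merge}(c). At the end, $\Phi$ is the number of live parcels with a copy at $z$. By Markov's inequality, this number exceeds $C/2$ with probability at most $\exp(K-C/16)\le\exp(-K)$.\hfill$\square$

\end{document}
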